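# A Short Proof of the Optimal Recovery Rate for Adaptive Sampling in the Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Yun and Proutière determined how many adaptively chosen edge samples are needed to cluster the Stochastic Block Model (SBM) with fewer than $s=o(n)$ errors. We give a short, self-contained proof of their result. For necessity, we move a single node and show that a good algorithm places it on a short list. This replaces their packing of partitions and makes their local stability assumption unnecessary. For sufficiency, we guess the labels from $K$ anchor nodes and check the guesses by a likelihood ratio test. No spectral method is used, the assumptions are weaker, and the error bound is sharper. We also show that their sufficiency statement, read literally, fails when its condition holds with equality. In that case, increasing the budget by a factor $1+o(1)$ restores it.

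## 1 Introduction

In the SBM [8], an unknown assignment $\sigma$ splits a set $\mathcal V$ of $n$ nodes into clusters $\mathcal V_k=\sigma^{-1}(k)$ of sizes $\alpha_kn$, for $k=1,\dots,K$. Let $\Sigma$ be the set of assignments with these sizes. The number $K\ge2$ and the proportions $\boldsymbol\alpha$ are fixed, with $\alpha_{\min}=\min_k\alpha_k>0$. The symmetric matrix $\boldsymbol p=[p_{ij}]$ of interaction probabilities may depend on $n$.

We work in the adaptive model of Yun and Proutière [17]. In each of at most $T$ rounds, an algorithm uses its past observations to choose two distinct nodes $u,w$, and receives a fresh Bernoulli sample with mean $p_{\sigma(u)\sigma(w)}$. The same pair may be chosen repeatedly. The algorithm then returns an assignment $\hat\sigma$. Its number of mis-classified nodes is the Hamming distance between $\pi\circ\hat\sigma$ and $\sigma$, minimized over permutations $\pi$ of the labels. "With high probability" (w.h.p.) means with probability tending to 1, uniformly over $\sigma\in\Sigma$.

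Write $KL(\cdot,\cdot)$ for the Kullback–Leibler divergence between Bernoulli laws. Following [17], let

$$D(\boldsymbol p,\boldsymbol\alpha)=\sup_{\boldsymbol x\in\mathcal X(\boldsymbol\alpha)}\ \min_{i\ne j}\ \sum_{k}x_{ik}KL(p_{ik},p_{jk}),$$

$$\mathcal X(\boldsymbol\alpha)=\Big\{\boldsymbol x\ge0:\ \alpha_ix_{ik}=\alpha_kx_{ki}\ \ \forall i,k,\quad\sum_{i,k}\alpha_ix_{ik}=1\Big\}.$$

We abbreviate $D=D(\boldsymbol p,\boldsymbol\alpha)$ and $I=2TD/n$.

**Main results.** Let $1\le s=o(n)$. The main theorem of [17] states that, under two regularity assumptions, some algorithm mis-classifies fewer than $s$ nodes w.h.p. if and only if

$$\liminf_{n\to\infty}\frac{I}{\log(n/s)}\ge1.\tag{1}$$

We prove both directions and correct the boundary case.

- Condition (1) is necessary for every $\boldsymbol p$ and every algorithm (Theorem 1).
- Under assumptions weaker than those of [17], an algorithm that knows only $n,T,K$ mis-classifies fewer than $n\exp(-I+O(I^{3/4}))$ nodes w.h.p. (Theorem 2). Hence $T$ samples suffice when (1) is strict, and $(1+o(1))T$ samples suffice whenever (1) holds.
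- At equality in (1), $T$ samples need not suffice for any algorithm (Proposition 1).

The sufficiency proof in [17] ends with the bound $n\exp(-I+O(I/\log I))$, which Theorem 2 improves. The correction therefore excludes no case reached by that proof. We obtain sufficiency with a new algorithm and do not re-analyze the Adaptive Spectral Partition (ASP) algorithm of [17].

**Deriving fundamental limits from one node.** To get a bound that holds w.h.p., [17] constructs many well-separated partitions and moves more than $s$ nodes at once. One node turns out to be enough. If we falsify the label of a random node $v$ and compare the falsified assignment with the output of a good algorithm, at most $s+1$ nodes disagree, and $v$ is usually one of them. Had the data come from the falsified assignment, $v$ would be indistinguishable from order $n$ other nodes. The two situations must therefore be at divergence at least about $\log(n/s)$.

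**Optimal sampling without spectral methods.** ASP starts from the spectral clustering theorem of [16]. It then estimates $\boldsymbol p$ from the same samples, and controls the resulting dependence by a union bound over partitions. We instead sample repeatedly within a set of about $\log n$ nodes, which reveals $\boldsymbol p$ and one node of each cluster. We also draw the pairs of the main phase independently. Every test statistic is then a sum of i.i.d. terms, and the constant $D$ comes from the fact that a likelihood ratio has mean one.

## 2 Related Work

Results for a single observed graph are usually grouped by the accuracy sought. The threshold for beating a random guess was established in [10, 11]. Optimal rates for a vanishing fraction of errors appear in [18, 16, 3]. For exact recovery, see [1].

With adaptive sampling, [15] characterizes when a vanishing fraction of errors is possible in homogeneous models, and [17] finds the exact exponent in general. We know of no other proof of the latter result. Related problems include clustering from answers to questions about items [2], recovery with limited access to an oracle [4], and pairwise sampling with a fixed number of items and vanishing error probability [13].

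Several of our ingredients are borrowed. Perturbing one node is the usual way to bound the *expected* number of errors [16, 18]. Combining the chain rule with data processing is standard for bandits [9, 7]. The list argument is a form of Fano's inequality for approximate recovery [5]; see [12, 6] for the underlying comparison with an auxiliary law. What we add is the choice of event, which lets one node give a sharp bound w.h.p.

Our algorithm keeps the plan of ASP: estimate, sample according to the optimal $\boldsymbol x$, and revisit doubtful nodes. Guessing, confirming and retrying is also the feedback scheme of Yamamoto and Itoh [14]. Our anchors are one-node versions of the reference kernels of [15].

## 3 Fundamental Limits

Theorem 1 of [17] concerns *locally stable* algorithms, which succeed for all cluster proportions near $\boldsymbol\alpha$. We only require success at $\boldsymbol\alpha$, and the algorithm may know $\boldsymbol p$ and $\boldsymbol\alpha$.

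**Theorem 1.** *Let $1\le s=o(n)$ and $\eta_n\to0$. Suppose that, for $\sigma$ uniform on $\Sigma$, an algorithm mis-classifies at most $s$ nodes with probability at least $1-\eta_n$. Then, for large $n$,*

$$I\ \ge\ \Big(1-\eta_n-\frac{s}{\alpha_{\min}n}\Big)\log\frac{\alpha_{\min}n}{K!\,(s+1)}-\log2.$$

*In particular, (1) holds.*

The proof, in Appendix A, is the one-node argument described in the introduction. The factor $K!$ accounts for permutations of the labels.

The next example satisfies the assumptions of [17] and has equality in (1) with $s=1$. Its proof, in Appendix B, is not used elsewhere.

**Proposition 1.** *Let $K=2$, $\boldsymbol\alpha=(\frac12,\frac12)$, $p_{11}=p_{22}=\frac34$, $p_{12}=\frac14$ and $T=\lfloor n\log_3(n/\log n)\rfloor$. Then $I/\log n\to1$. Yet, for $\sigma$ uniform on $\Sigma$, every algorithm recovers the clusters exactly with probability $O(1/\log n)$.*

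## 4 The Guess-and-Verify Algorithm

### 4.1 Algorithm and its optimality

We assume that the entries of $\boldsymbol p$ lie in $(0,1)$ and that, for constants $\kappa_L,\kappa_U>0$,

$$\text{(A1)}\quad\Big|\log\frac{p_{ik}(1-p_{jk})}{p_{jk}(1-p_{ik})}\Big|\le\kappa_U\quad\text{for all }i,j,k,$$

$$\text{(A2)}\quad\max_k\Big|\log\frac{p_{ik}}{p_{jk}}\Big|\ge\kappa_L\quad\text{for all }i\ne j.$$

Assumption (A1) is that of [17]. There, the separation in (A2) is required for every $k$.

---

**Algorithm 1** Guess-and-Verify$(n,T,K)$

**1. Pilot.** Choose a uniformly random set $R$ of $m=\lceil\log n\rceil$ nodes. Sample each pair $\{u,w\}\subset R$ exactly $\lfloor T/m^3\rfloor$ times, and let $f_{uw}$ be its empirical mean. Put
$$d(u,u')=\max_{w\in R\setminus\{u,u'\}}|f_{uw}-f_{u'w}|.$$
Starting from singletons, merge the groups of $u$ and $u'$ in order of increasing $d(u,u')$ until $K$ groups remain. Pick an *anchor* $a_k$ in group $k$. Let $q_{ik}$ be the average of $f_{uw}$ over distinct nodes $u$ in group $i$ and $w$ in group $k$. Set
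$$\delta=\frac1m+\Big(\frac Tn\max_{i,k}q_{ik}\Big)^{-1/4}.$$

**2. Guess.** Run Label$(\mathcal V)$. Let $\mathcal S_i$ be the set of nodes labelled $i$, and let $\hat\alpha_i=|\mathcal S_i|/n$.

**3. Verify.** Find $\boldsymbol x\in\mathcal X(\hat{\boldsymbol\alpha})$ attaining $\hat D=D(\boldsymbol q,\hat{\boldsymbol\alpha})$. In each of $T'=\lfloor(1-3\delta)T\rfloor$ independent rounds, draw $(i,k)$ with probability $\hat\alpha_ix_{ik}$, and sample a uniform pair of distinct nodes from $\mathcal S_i\times\mathcal S_k$.

For $v\in\mathcal S_i$ and $j\ne i$, keep a score $Z_j(v)$, initially zero. Whenever a sampled pair consists of $v$ and a node of $\mathcal S_k$, in either order, and has outcome $y$, add to this score
$$\ell_{ijk}(y)=y\log\frac{q_{ik}}{q_{jk}}+(1-y)\log\frac{1-q_{ik}}{1-q_{jk}}.$$
*Accept* the label of $v$ if $\min_{j\ne i}Z_j(v)\ge\theta:=(1-4\delta)\,2T\hat D/n$. Otherwise *reject* $v$.

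**4. Retry.** Run Label on the set of rejected nodes, and return all labels.

**Subroutine** Label$(U)$. An anchor $a_k\in U$ receives label $k$. Every other $v\in U$ is sampled $\lfloor\delta T/(K|U|)\rfloor$ times with each anchor, giving empirical means $g_1,\dots,g_K$. It receives the label $i$ minimizing $\max_k|g_k-q_{ik}|$.

---

Ties are broken arbitrarily. If an instruction cannot be carried out, the algorithm stops with an arbitrary output. Steps 1, 2 and 4 each use at most $\delta T$ samples, so the budget is respected. Step 3 solves a linear program of constant size, and the total cost is $O(T+n)$ operations.

**Theorem 2.** *Assume (A1), (A2) and $I\to\infty$. There is a constant $C$, depending only on $K,\alpha_{\min},\kappa_L,\kappa_U$, such that Algorithm 1 mis-classifies fewer than $n\exp(-I+CI^{3/4})$ nodes w.h.p.*

**Corollary 1.** *Assume (A1), (A2) and $1\le s=o(n)$. Then (1) holds if and only if some algorithm using $(1+o(1))T$ samples mis-classifies fewer than $s$ nodes w.h.p. If (1) is strict, $T$ samples suffice.*

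*Proof.* Necessity is Theorem 1. Let $L=\log(n/s)$, which tends to infinity. By Theorem 2, it suffices to have $I\ge L+L^{4/5}$. This holds for large $n$ if (1) is strict. If (1) holds with equality, it holds after multiplying $T$ by a suitable factor $1+o(1)$. ∎

### 4.2 The steps of the algorithm and their analysis

We now prove Theorem 2, under its hypotheses and for large $n$. The lemmas are proved in Appendix C. The positive constants $c,C$ may change from line to line. They, and the constants in $O(\cdot)$ and $\asymp$, depend only on $K,\alpha_{\min},\kappa_L,\kappa_U$. Let $\rho=\max_{i,k}p_{ik}$, and let $\|\cdot\|_\infty$ denote the largest absolute entry.

**Lemma 1.** *There is a constant $c_0\in(0,1)$ such that $c_0\rho\le p_{ik}\le1-c_0$ for all $i,k$, and $\max_k|p_{ik}-p_{jk}|\ge c_0\rho$ for all $i\ne j$. Moreover $D\asymp\rho$, so that $I\asymp\rho T/n$. If $\|\boldsymbol q-\boldsymbol p\|_\infty\le\varepsilon\rho$ and $\|\hat{\boldsymbol\alpha}-\boldsymbol\alpha\|_\infty\le\varepsilon$ with $\varepsilon\to0$, then $D(\boldsymbol q,\hat{\boldsymbol\alpha})=D+O(\varepsilon\rho)$.*

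#### 4.2.1 Estimating the SBM parameters

The pilot has so few pairs that each of their means is learned almost exactly.

**Lemma 2.** *W.h.p., after renumbering the true clusters, $a_k\in\mathcal V_k$ for every $k$ and $\|\boldsymbol q-\boldsymbol p\|_\infty\le\rho/m^2$.*

Condition on such an outcome of Step 1. Then $\delta\asymp1/m+I^{-1/4}$, so

$$\delta\to0,\qquad\delta^4I\ge c,\qquad\|\boldsymbol q-\boldsymbol p\|_\infty\le\delta^2\rho.\tag{2}$$

#### 4.2.2 Guessing the labels

The following bound serves for both Step 2 and Step 4.

**Lemma 3.** *Given the earlier samples, Label$(U)$ mislabels each $v\in U$ with probability at most $C\exp(-c\,\delta In/|U|)$.*

By (2), the expected fraction of wrong guesses in Step 2 is at most $Ce^{-c/\delta^3}=o(\delta^2)$. By Markov's inequality, w.h.p. at most $\delta^2n$ guesses are wrong. Condition also on such an outcome of Step 2. Lemma 1 gives

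$$\hat D=D+O(\delta^2\rho),\qquad\theta=(1-4\delta)I+O(\delta^2I).\tag{3}$$

#### 4.2.3 Verifying the guesses

A rejected node gets another chance. The optimal exponent is therefore needed only for the probability of accepting a wrong guess.

**Lemma 4.** *Each correct guess is rejected with probability $O(\delta^2)$. Each wrong guess is accepted with probability at most $e^{-(1-5\delta)I}$.*

#### 4.2.4 Relabelling the rejected nodes

Let $U$ be the rejected set. There are at most $\delta^2n$ wrong guesses, so Lemma 4 gives $\mathbb E|U|=O(\delta^2n)$. Hence $|U|\le\delta^{3/2}n$ w.h.p. On this event, Lemma 3 shows that Step 4 mislabels each node of $U$ with probability at most $Ce^{-cI/\sqrt\delta}\le e^{-I}$.

Every final error is either an accepted wrong guess or an error of Step 4. The number $M$ of final errors thus satisfies

$$\mathbb E\big[M\,\mathbf 1\{|U|\le\delta^{3/2}n\}\big]\le2ne^{-(1-5\delta)I}.$$

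Since $\delta I\to\infty$, Markov's inequality gives $M<ne^{-(1-6\delta)I}$ w.h.p. If $I\le m^4$, then $\delta=O(I^{-1/4})$ and this is the required bound. If $I>m^4$, the right-hand side is below 1, so $M=0$. This proves Theorem 2. ∎

**Remark.** All estimates are uniform over cluster proportions bounded below by $\alpha_{\min}/2$. By Lemma 1, changing $\boldsymbol\alpha$ by $o(1)$ changes $I$ by a factor $1+o(1)$. So when (1) is strict, Algorithm 1 is also $(s,\beta)$-locally stable in the sense of [17] for every $\beta=o(1)$, including $\beta=\frac sn\log\frac ns$.

## 5 Conclusion

Both halves of the theorem of Yun and Proutière reduce to testing the label of a single node. Placing a falsified node on a list of size $O(s)$ requires divergence about $\log(n/s)$. A likelihood ratio test with divergence $I$ lets a wrong guess through with probability about $e^{-I}$. Learning the parameters, guessing and retrying together cost only $o(T)$ samples.

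## A Proof of Theorem 1

By adding unused samples, we may assume that the algorithm takes exactly $T$. Its transcript $H$ consists of its internal randomness, the sampled pairs and their outcomes.

**Two stochastic models.** Run the algorithm on a uniform $\sigma\in\Sigma$. Let $N_k(u)$ count the rounds that pair $u$ with a node of $\mathcal V_k$, and set

$$x_{ik}=\frac1{2T\alpha_i}\,\mathbb E\sum_{u\in\mathcal V_i}N_k(u).$$

The sums $\sum_{u\in\mathcal V_i}N_k(u)$ are symmetric in $(i,k)$ and add up to $2T$. Thus $\boldsymbol x\in\mathcal X(\boldsymbol\alpha)$, and we can fix $i\ne j$ with $\sum_kx_{ik}KL(p_{ik},p_{jk})\le D$, where $0\cdot\infty=0$.

Draw $v$ uniformly from $\mathcal V_i$, and let $\tau$ be $\sigma$ with the label of $v$ changed to $j$. Let $\mathbb P$ and $\mathbb Q$ be the laws of $(\sigma,v,H)$ when the samples are generated from $\sigma$ and from $\tau$, respectively. The algorithm follows the same rule under both laws, and only pairs containing $v$ have different means. The chain rule for relative entropy gives

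$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\sum_k\mathbb E_{\mathbb P}[N_k(v)]\,KL(p_{ik},p_{jk})=\frac{2T}n\sum_kx_{ik}KL(p_{ik},p_{jk})\le I.$$

**A short list.** For each permutation $\pi$ of the labels, consider the set $\{u:\pi(\hat\sigma(u))\ne\tau(u)\}$. Let $\mathcal L$ be the union of those sets that have at most $s+1$ elements. Then $\mathcal L$ is a function of $(\tau,H)$, and $|\mathcal L|\le K!(s+1)$. Let $E$ be the event $v\in\mathcal L$.

Under $\mathbb P$, the node $v$ is uniform on $\mathcal V_i$ given $(\sigma,H)$. Suppose that $\pi\circ\hat\sigma$ differs from $\sigma$ on at most $s$ nodes. If $v$ is not one of them, then $\pi\circ\hat\sigma$ differs from $\tau$ exactly on those nodes and $v$, so $E$ occurs. Hence

$$\mathbb P(E)\ge1-\eta_n-\frac s{\alpha_{\min}n}.$$

Given $\tau$, the possible pairs $(\sigma,v)$ are equally likely, and there is one for each $v\in\tau^{-1}(j)$. Under $\mathbb Q$, the transcript depends on $(\sigma,v)$ only through $\tau$. So $v$ is uniform on $\tau^{-1}(j)$ given $(\tau,H)$, and

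$$\mathbb Q(E)\le\frac{K!(s+1)}{\alpha_{\min}n}.$$

**Change of measure.** By the data processing inequality,

$$I\ \ge\ KL\big(\mathbb P(E),\mathbb Q(E)\big)\ \ge\ \mathbb P(E)\log\frac1{\mathbb Q(E)}-\log2.$$

Inserting the two bounds gives the stated inequality. Its right-hand side is $(1-o(1))\log(n/s)$, which proves (1). ∎

## B Proof of Proposition 1

Here $D=KL(\frac34,\frac14)=\frac12\log3$, so $I=\log n-\log\log n+o(1)$. Again assume that exactly $T$ samples are taken. Let $\mathbb P_\sigma$ be the law of the transcript under $\sigma$, and $E_\sigma$ the event that the output equals $\sigma$ up to exchanging the labels. Let $\sigma^v$ be $\sigma$ with the label of $v$ flipped.

Give each round the sign $+1$ if its outcome is the more likely one under $\sigma$, and $-1$ otherwise. Under $\mathbb P_\sigma$, the signs are i.i.d. with mean $\frac12$ and variance $\frac34$, whichever pairs are chosen. By Chebyshev's inequality, their sum $W$ satisfies $2W\le T+n$ except with probability at most $3T/n^2$.

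Let $W_v$ be the sum of the signs over rounds involving $v$. Then $d\mathbb P_{\sigma^v}/d\mathbb P_\sigma=3^{-W_v}$ and $\sum_vW_v=2W$. By convexity,

$$\sum_v\mathbb P_{\sigma^v}(E_\sigma)=\mathbb E_\sigma\Big[\mathbf 1_{E_\sigma}\sum_v3^{-W_v}\Big]\ge n\,\mathbb E_\sigma\big[\mathbf 1_{E_\sigma}3^{-2W/n}\big]\ge\frac{\log n}3\Big(\mathbb P_\sigma(E_\sigma)-\frac{3T}{n^2}\Big).$$

Sum over $\sigma\in\Sigma$, and group the terms on the left by $\tau=\sigma^v$. There are $2\binom n{n/2+1}\le2|\Sigma|$ such $\tau$. Two assignments $\sigma$ leading to the same $\tau$ differ at exactly two nodes, so their events $E_\sigma$ are disjoint when $n>2$. Each group therefore contributes at most 1, and

$$\frac1{|\Sigma|}\sum_{\sigma\in\Sigma}\mathbb P_\sigma(E_\sigma)\le\frac6{\log n}+\frac{3T}{n^2}=O\Big(\frac1{\log n}\Big).\qquad∎$$

## C Proof of Lemmas

We use the following form of the Chernoff bound. If $f$ is the average of $r$ independent Bernoulli variables with mean $\mu\le\rho$, then for $0<\varepsilon\le1$,

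$$\mathbb P(|f-\mu|\ge\varepsilon\rho)\le2e^{-\varepsilon^2\rho r/3}.\tag{4}$$

### C.1 Proof of Lemma 1

By symmetry and two applications of (A1), the odds $p_{ik}/(1-p_{ik})$ of any two entries are within a factor $e^{2\kappa_U}$. By (A2), some entry is at most $e^{-\kappa_L}$. So all odds are bounded, which gives $p_{ik}\le1-c$ and $p_{ik}\asymp\rho$. The separation of the rows now follows from (A2).

The standard bounds

$$\frac{(a-b)^2}{2\max(a,b)}\le KL(a,b)\le\frac{(a-b)^2}{b(1-b)}$$

give $D\le C\rho$ and, with the choice $x_{ik}=\alpha_k$, also $D\ge c\rho$.

For the last claim, substitute $\omega_{ik}=\alpha_ix_{ik}$ to get

$$D(\boldsymbol p,\boldsymbol\alpha)=\max_{\boldsymbol\omega}\ \min_{i\ne j}\ \sum_k\omega_{ik}\frac{KL(p_{ik},p_{jk})}{\alpha_i}.$$

The maximum is over symmetric nonnegative matrices with total sum 1, a set that does not depend on the parameters. The partial derivatives of $KL(a,b)$ are $\log\frac{a(1-b)}{b(1-a)}$ and $\frac{b-a}{b(1-b)}$. Both are bounded when $a,b\asymp\rho$ and $a,b\le1-c$. So each coefficient $KL(p_{ik},p_{jk})/\alpha_i$ changes by $O(\varepsilon\rho)$, and so does the max-min. ∎

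### C.2 Proof of Lemma 2

Since $m\to\infty$, w.h.p. $R$ contains at least two nodes of every cluster. By (4), all the $f_{uw}$ are within $\rho/m^2$ of their means, except with probability at most

$$m^2\exp\big(-\rho\lfloor T/m^3\rfloor/(3m^4)\big).$$

This tends to 0 because $\rho T\asymp nI$.

Suppose both events hold. If $u,u'$ lie in the same cluster, then $d(u,u')\le2\rho/m^2$. If they do not, every cluster still meets $R\setminus\{u,u'\}$, so $d(u,u')\ge c_0\rho-2\rho/m^2$ by Lemma 1. All pairs within clusters are therefore merged first, and the $K$ groups are the sets $R\cap\mathcal V_k$. Both claims follow. ∎

### C.3 Proof of Lemma 3

Anchors are labelled correctly. Let $v\in\mathcal V_i$ be another node of $U$, and suppose that $|g_k-p_{ik}|<c_0\rho/4$ for every $k$. Then $(g_k)_k$ is within $c_0\rho/4+\delta^2\rho$ of row $i$ of $\boldsymbol q$, and at distance at least $3c_0\rho/4-\delta^2\rho$ from every other row. So $v$ is labelled correctly.

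By (4), the error probability is thus at most $2Ke^{-c_0^2\rho r/48}$, where $r=\lfloor\delta T/(K|U|)\rfloor$. Finally, $\rho r\ge c\,\delta In/|U|-1$ by Lemma 1. ∎

### C.4 Proof of Lemma 4

Fix $v\in\mathcal S_i$. Since $\hat\alpha_ix_{ik}=\hat\alpha_kx_{ki}$, each round pairs $v$ with a node of $\mathcal S_k$ with probability

$$\frac{2\hat\alpha_ix_{ik}}{|\mathcal S_i|}=\frac{2x_{ik}}n.$$

This also holds for $k=i$, where $v$ can be either end of the pair. Note that $\sum_kx_{ik}\le1/\hat\alpha_i=O(1)$.

In such a round, the partner of $v$ is uniform on $\mathcal S_k\setminus\{v\}$, so it lies outside $\mathcal V_k$ with probability $O(\delta^2)$. By (2), the outcome $Y_k$ is Bernoulli with mean

$$\mu_k=q_{\sigma(v)k}+O(\delta^2\rho).\tag{5}$$

Each score $Z_j(v)$ is a sum of $T'$ i.i.d. terms, one per round. By Lemma 1 and (2), $\ell_{ijk}(1)=O(1)$ and $\ell_{ijk}(0)=O(\rho)$.

**Correct guess.** Let $\sigma(v)=i$ and $j\ne i$. By (5),

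$$\mathbb E\,\ell_{ijk}(Y_k)=KL(q_{ik},q_{jk})+O(\delta^2\rho),\qquad\mathbb E\big[\ell_{ijk}(Y_k)^2\big]=O(\rho).$$

Summing over rounds and using (3),

$$\mathbb EZ_j(v)\ge\frac{2T'}n\big(\hat D-O(\delta^2\rho)\big)\ge(1-3\delta)I-O(\delta^2I)\ge\theta+\frac{\delta I}2,\qquad\operatorname{Var}Z_j(v)=O(I).$$

Chebyshev's inequality and (2) give $\mathbb P(Z_j(v)<\theta)=O(1/(\delta^2I))=O(\delta^2)$. A union bound over $j$ proves the first claim.

**Wrong guess.** Let $\sigma(v)=j\ne i$. The expectation

$$\mathbb E\,e^{\ell_{ijk}(Y_k)}=\mu_k\frac{q_{ik}}{q_{jk}}+(1-\mu_k)\frac{1-q_{ik}}{1-q_{jk}}$$

is affine in $\mu_k$ with bounded slope, and equals 1 at $\mu_k=q_{jk}$. By (5), it is $1+O(\delta^2\rho)$. Therefore

$$\mathbb E\,e^{Z_j(v)}\le\big(1+C\delta^2\rho/n\big)^{T'}\le e^{O(\delta^2I)}.$$

Acceptance requires $Z_j(v)\ge\theta$. By Markov's inequality and (3), this has probability at most $e^{-\theta+O(\delta^2I)}\le e^{-(1-5\delta)I}$. ∎
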